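# Every Closed Riemannian $n$-Manifold, Times a Flat Torus of Dimension $(n+3)^2$, Is Almost Isometric to a Minimal Submanifold of a Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Vastola, Gershman and Rajan propose to interpret nonlinear dimensionality reduction through the Euler–Lagrange equations of an embedding objective. We ask how much geometry these equations determine when the data are isotropic Gaussian noise, a case whose solutions include the minimal submanifolds of round spheres. We prove that every closed Riemannian $n$-manifold, multiplied by a suitable flat torus of dimension $(n+3)^2$, has an exactly minimal embedding in a round sphere with arbitrarily small distortion of intrinsic distances. The metric induced on the original manifold can be made arbitrarily $C^\infty$-close to the given one. The dimension of the torus depends only on $n$, although its size and the dimension of the sphere are not controlled. The proof finds a critical point of an eigenvalue counting functional, whose semiclassical limit is Einstein gravity coupled to a potential that we are free to design.

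## 1. Introduction

When a manifold is fitted to data, one hopes that its shape says something about the data. Vastola et al. (2025) pursue this hope with an objective whose solutions obey Euler–Lagrange (EL) equations and conservation laws. Their central test case is Gaussian data, for which they argue that the EL equations have only linear solutions. A round circle already contradicts that claim. The more important question is whether the nonlinear solutions form a restricted family, or whether structureless data can support any geometry at all.

Two lines of earlier work bear on this question. The *spectral* line embeds a given manifold by Laplace eigenfunctions (Bérard et al., 1994; Potash, 2013). These embeddings exist for every metric, but they are only approximately isometric and they mix many eigenvalues. Correcting them to exact isometries (Wang and Zhu, 2015) gives up the eigenvalue equation.

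The *geometric* line constructs exact minimal submanifolds of spheres. For surfaces the known examples are very rich (Lawson, 1970; Bryant, 1982; Song, 2024). In higher dimensions, constructions typically rely on homogeneity, symmetry reduction or algebraic structure (Takahashi, 1966; Hsiang and Lawson, 1971; Mironov, 2004). Zhang (2026) obtains further examples from nondegenerate self-shrinkers by adding factors whose dimensions tend to infinity. In none of these higher-dimensional constructions can one prescribe an arbitrary metric.

Here we obtain exact solutions with an almost arbitrary prescribed metric, at the cost of a torus factor. **The dimension of that factor depends neither on the topology, nor on the metric, nor on the accuracy required.** The result is an analogue of the Nash embedding theorem for minimal submanifolds of spheres.

Several ideas in the proof are borrowed. Critical metrics for eigenvalues give minimal immersions (Nadirashvili, 1996; El Soufi and Ilias, 2000). Counting eigenvalues produces the Einstein–Hilbert action (Sakharov, 1967; Chamseddine and Connes, 1997; Landi and Rovelli, 1997). Passing from a formal expansion to an exact embedding follows the strategy of Donaldson (2001). Designing a potential around a Nash embedding is a device of Tao (2017).

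## 2. Stationary embeddings of Gaussian noise

**When is an embedding stationary?** Let $M$ be a $d$-dimensional latent space with prior $q$. For an embedding $\phi:M\to\mathbb R^D$ with induced metric $g_\phi$, the objective of Vastola et al. is

$$J[\phi]=\int_M\Big[\log\frac{d\mathrm{vol}_{g_\phi}}{dq}+\log p_{\rm data}(\phi)\Big]dq .$$

If $p_{\rm data}=\mathcal N(0,h^2I)$, its first variation in a direction $\psi$ is $\int[\langle d\phi,d\psi\rangle_{g_\phi}-h^{-2}\phi\cdot\psi]\,dq$. When $q$ is the normalized volume of $g_\phi$, the EL equations therefore read $\Delta\phi=h^{-2}\phi$. (All Laplacians are nonnegative.) By Takahashi (1966), this says exactly that $\phi$ is minimal in the sphere of radius $h\sqrt d$.

**Which geometries occur?**

> **Theorem 1.** Let $(N,g_*)$ be a closed connected Riemannian manifold of dimension $n\ge2$. Put $k=(n+3)^2$ and $d=n+k$, and fix $\varepsilon>0$ and $s_0\in\mathbb N$. For every sufficiently small $h>0$ there are an integer $D$, a lattice $\Gamma\subset\mathbb R^k$, and a smooth minimal embedding
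> $$\phi:N\times\mathbb R^k/\Gamma\longrightarrow S^{D-1}(h\sqrt d)$$
> whose induced metric is
> $$g+\sum_{a=1}^k e^{2y_a(x)}d\theta_a^2,\qquad \|g-g_*\|_{C^{s_0}}<\varepsilon,\quad \|y\|_{C^0}<\varepsilon .$$

The induced metric is thus bi-Lipschitz, with constant arbitrarily close to one, to the Riemannian product of $(N,g_*)$ and a flat torus. (For $n=1$ this follows from products of circles.) Each slice $N\times\{\theta\}$ is totally geodesic in it.

**Arbitrary groups occur in a single dimension.** Every finitely presented group $\pi$ is the fundamental group of a closed 4-manifold. Hence $\pi\times\mathbb Z^{49}$ is the fundamental group of a closed embedded 53-dimensional minimal submanifold of a sphere.

**The same holds with a Gaussian prior.** Remove the cut locus of a point from the manifold in Theorem 1. What remains has full measure and is diffeomorphic to $\mathbb R^d$. By Greene and Shiohama (1979), the diffeomorphism can be chosen to match normalized volume with a standard Gaussian prior. This gives a smooth injection $\mathbb R^d\to\mathbb R^D$ that solves the EL equations. The map and its volume element are bounded, so both finiteness conditions of Vastola et al. hold.

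## 3. Building embeddings from Schrödinger eigenfunctions

**Warped metrics and their modes.** A *warped metric* on $N\times\mathbb R^k$ has the form $G=g+\sum_a e^{2y_a}d\theta_a^2$ with $y:N\to\mathbb R^k$. We regard it as a section of $S^2T^*N\oplus\mathbb R^k$. Set

$$z_a=e^{-2y_a},\qquad Y=\sum_a y_a,\qquad d\nu=e^Yd\mathrm{vol}_g,\qquad V(G)=\nu(N).$$

Let $L$ be the operator of the form $\int|du|^2d\nu$ on $L^2(\nu)$. A *mode* is a pair $(\mu,u)$, with $\mu\in\mathbb R^k$ and $u$ a nonzero real function on $N$, such that

$$h^2Lu+(\mu\cdot z)u=u. \tag{1}$$

It is *physical* if every $\mu_a>0$. In that case write $\mu_a=m_a^2$ and

$$e_m(\theta)=\bigotimes_{a=1}^k\big(\cos(m_a\theta_a/h),\ \sin(m_a\theta_a/h)\big).$$

The components of $u(x)e_m(\theta)$ are then eigenfunctions of $\Delta_G$ with eigenvalue $h^{-2}$.

For $\mu'=(\mu_2,\dots,\mu_k)$, the operator

$$A_{\mu'}=z_1^{-1}\Big(h^2L+\sum_{a\ge2}\mu_az_a-1\Big)$$

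is self-adjoint on $L^2(z_1\nu)$. An eigenfunction with eigenvalue $\alpha$ is a mode with $\mu=(-\alpha,\mu')$. We call the mode a *ground state* if $\alpha$ is the lowest eigenvalue.

**Each mode carries a stress.** Describe a variation of $G$ by $\kappa=\delta(G^{-1})=(\kappa_N,\dot z)$. Then $\dot\nu=\varsigma\nu$, where $\varsigma=-\frac12\mathrm{tr}_G\kappa$. The *stress* of a mode is

$$T_u(\kappa)=\int\Big[h^2\kappa_N(du,du)+(\mu\cdot\dot z)u^2+\varsigma\big(h^2|du|^2+(\mu\cdot z-1)u^2\big)\Big]d\nu. \tag{2}$$

By (1), the factor multiplying $\varsigma$ equals $-\frac12h^2L(u^2)$.

If $\alpha$ is simple and $u$ has unit norm, then $T_u=d\alpha$. If $\alpha$ is multiple, the quadratic form $u\mapsto T_u(\kappa)$ gives its first-order splitting. Stresses vanish on Lie derivatives along vector fields of $N$. On conformal variations they take the form

$$T_u(\varphi G^{-1})=\int u^2\Big(1+\tfrac{d-2}{4}h^2L\Big)\varphi\;d\nu. \tag{3}$$

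In particular, $T_u$ determines $u^2$.

**Balanced stresses give minimal immersions.** The following is the computation of El Soufi and Ilias (2000) in our setting.

> **Lemma 2.** Suppose that $2\,dV+\sum_jc_jT_{u_j}=0$ for finitely many physical modes and weights $c_j\ge0$. Then $\phi=(h\sqrt{c_j}\,u_je_{m_j})_j$ is an isometric minimal immersion of $(N\times\mathbb R^k,G)$ into the sphere of radius $h\sqrt d$.

*Proof.* By (2), the hypothesis says that $g_\phi=(1-\frac14L|\phi|^2)G$. Take the trace and use $|d\phi|^2=h^{-2}|\phi|^2-\frac12L|\phi|^2$. This gives

$$\Big(\tfrac{d-2}4L+h^{-2}\Big)|\phi|^2=d.$$

Hence $|\phi|^2=h^2d$ and $g_\phi=G$, and Takahashi's theorem applies. ∎

Two tasks remain. We must balance the stresses near a prescribed metric. We must also make the frequencies $m_j$ commensurable, so that the immersion closes up.

## 4. Three useful properties of warped metrics

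### 4.1 A free potential absorbs the Einstein equations

We will use three conditions on $G$, each of which is open in the $C^2$ topology.

- **(a)** The map $y$ is an embedding.
- **(b)** At each point, the vectors $z$, $\partial_iz$ and $\partial_i\partial_jz$ $(i\le j)$ are linearly independent.
- **(c)** For each $x_0\in N$ there is $\ell\in\mathbb R^k$ such that $\ell\cdot z$ is nonnegative, vanishes only at $x_0$, and has positive definite Hessian there.

Given a reference warped metric $G_*$, let $B=\mathrm{div}_{G_*}$. It sends warped tensors to one-forms on $N$. Inner products, gradients and the connection Laplacian $\Delta_*$ on bundles over $N$ are taken with respect to the reference data. Fix an integer $s>n/2+s_0+10$.

> **Proposition 3.** There is a smooth warped metric $G_*$, with base metric $g_*$ and $\|y_*\|_{C^0}<\varepsilon$, that satisfies (a)–(c) and has the following property. Arbitrarily close to $G_*$ in $H^s$, there is a smooth warped metric $G_0$ that is a critical point of
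> $$-\frac d6\int(R_G+\Phi)\,d\nu+\frac12\|BG\|^2 \tag{4}$$
> for some polynomial $\Phi$ in $e^{2y_1},\dots,e^{2y_k}$. The Hessian $\mathcal E$ of (4) at $G_0$ is an invertible elliptic operator of order two.

Here $R_G$ is the scalar curvature. The proof is in Appendix A.

**Fixing coordinates costs nothing.** At $G=G_*$, the map $X\mapsto B\mathcal L_XG$ is a multiple of $BB^*$. It is therefore elliptic and maps $H^2$ onto $(\ker B^*)^\perp\subset L^2$. Choose an open $H^s$-neighborhood $\mathcal U$ of $G_*$ in which this remains true, and in which (a)–(c) and the two inequalities of Theorem 1 hold. Define

$$\mathcal G_h(G)=\tfrac12h^2\big\langle(1+h^2\Delta_*)^{-1}BG,\ BG\big\rangle .$$

Suppose that $\mathcal S$ is invariant under diffeomorphisms of $N$ and that $G\in\mathcal U$ is critical for $\mathcal S+\mathcal G_h$. Test with a Lie derivative satisfying $B\mathcal L_XG=BG$. This gives $BG=0$, so $G$ is critical for $\mathcal S$ itself.

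### 4.2 Counting modes turns this solution into an exact balance

Call a critical point *nondegenerate* if the gradient is a smooth map $H^s\to H^s$ near it and its derivative $\mathcal H$ there is invertible.

> **Proposition 4.** For all sufficiently small $h$, some functional
> $$2V+\sum_{i=1}^{p}\mathrm{Tr}\,F_i(A_{\mu'_i})+\mathcal G_h \tag{5}$$
> has a nondegenerate critical point in $\mathcal U$. Each $\mu_i'$ has positive entries. Each $F_i$ is smooth, vanishes on a neighborhood of $[0,\infty)$, and is nondecreasing on an open half-line containing the spectrum.

The proof is in Appendix B. It approximates (5) by $2V$ minus a weighted count of modes. The leading term of Weyl's law cancels $2V$, and the next term produces (4).

### 4.3 Ground states detect every deformation

> **Proposition 5.** Let $G\in\mathcal U$, $h>0$ and $\kappa\in H^s$. If $T_u(\kappa)=0$ for every physical ground state, then $\kappa$ is a Lie derivative.

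The proof is in Appendix C.

## 5. Closing up the torus: proof of Theorem 1

Fix $h$ and the critical point of Proposition 4. We identify stresses with their gradients, which lie in $H^s$. By the implicit function theorem, a nondegenerate critical point in $\mathcal U$ persists under small changes of the functional. For example, adding $t\alpha_0$, where $\alpha_0$ is a ground-state eigenvalue with stress $T_0$, moves it with velocity $-\mathcal H^{-1}T_0$.

**Ground states see every stress.** At each of the critical points considered below, the following holds.

> $(*)$ If $T\neq0$ is a linear combination of stresses, then some physical ground state has $\langle T_0,\mathcal H^{-1}T\rangle\ne0$.

Otherwise $v=\mathcal H^{-1}T$ would be a Lie derivative, by Proposition 5. The Hessian of an invariant functional at a critical point annihilates Lie derivatives, so

$$T=\mathcal Hv=h^2B^*(1+h^2\Delta_*)^{-1}Bv .$$

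Pairing with $v$ and using $T(v)=0$ gives $Bv=0$. Hence $T=0$, a contradiction.

**Step 1: make the eigenvalues simple.** Suppose that an eigenvalue of $A_{\mu_i'}$ in the support of $F_i$ is multiple. At any given point of $N$, some unit eigenfunction vanishes. So the unit eigenfunctions do not all have the same square, and by (3) two of them satisfy $T_u-T_{u'}\ne0$.

Apply $(*)$ to this difference, and add $t\alpha_0$ with $t>0$ small. Since $\mathcal H$ is symmetric, the eigenvalue splits at first order. After finitely many such steps the functional has the local form

$$2V+\sum_{j=1}^{r}F_j\big(\alpha_j(G,\mu_j')\big)+\mathcal G_h, \tag{6}$$

where each $\alpha_j$ is a simple negative eigenvalue and each $\mu'_j$ has positive entries.

If $F_j'(\alpha_j)=0$, then $F_j''(\alpha_j)=0$ as well, because $F_j'\ge0$. Such a term affects neither the critical point nor its Hessian, and we delete it. Call a nondegenerate critical point in $\mathcal U$ of a functional (6), with all $F_j'(\alpha_j)>0$, a *configuration*. We have shown that configurations exist.

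**Step 2: make the frequencies adjustable.** Deform a configuration by varying the $\mu_j'$ and adding $\sum_jt_j\alpha_j$ to the functional. Then

$$\frac{\partial\alpha_i}{\partial t_j}=-W_{ij},\qquad W_{ij}=\langle T_i,\mathcal H^{-1}T_j\rangle .$$

Choose a configuration that minimizes $\dim\ker W$. By semicontinuity, every configuration in a small ball of parameters $(t,\mu')$ around it is also a minimizer. We claim that at a minimizer,

$$W\xi=0\quad\Longrightarrow\quad\sum_j\xi_jT_j=0. \tag{7}$$

If not, $(*)$ supplies a ground state for which the vector $w_j=\langle T_0,\mathcal H^{-1}T_j\rangle$ is not orthogonal to $\ker W$. Adjoining this state borders $W$ by $w$. The kernel of the bordered matrix is $(\ker W\cap w^\perp)\times\{0\}$, which has smaller dimension. Giving the new state a small positive weight cannot increase that dimension. This contradicts minimality and proves (7).

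**Step 3: choose commensurable frequencies.** At each parameter value, $-2\,dV$ is a positive combination of the $T_j$. By Carathéodory's theorem, it is a nonnegative combination of a linearly independent subfamily $(T_j)_{j\in I}$. The parameters for which a given $I$ works form a locally closed set, and finitely many such sets cover the ball. So one fixed $I$ works on a nonempty open set.

On that set, (7) shows that the rows of $W$ indexed by $I$ are independent. Therefore

$$(t,\mu')\longmapsto(\mu_j)_{j\in I}=(-\alpha_j,\mu_j')_{j\in I}$$

is a submersion, and its image contains an open set. By the prime number theorem, for large $Q$ we can choose the parameters so that

$$m_{ja}=p_{ja}/Q\qquad(j\in I,\ 1\le a\le k),$$

with the $p_{ja}$ distinct odd primes.

Apply Lemma 2 to the modes in $I$. Shifting one $\theta_a$ by $\pi hQ$ changes the sign of every $e_{m_j}$. Hence the immersion $\phi$ is periodic under

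$$\Gamma=\Big\{\theta\in\pi hQ\,\mathbb Z^k:\ \sum_a\theta_a\in2\pi hQ\,\mathbb Z\Big\}.$$

**Step 4: the immersion is an embedding.** The profile $\rho=(h\sqrt{c_j}\,u_j)_{j\in I}$ is an isometric immersion of $(N,g)$, and it satisfies

$$|\rho|^2=h^2d,\qquad e^{2y_a}=h^{-2}\sum_j\mu_{ja}\rho_j^2. \tag{8}$$

At least two components of $\rho$ are nonzero at each point. If only one were, the first identity would force $d(\rho_j^2)=0$ there for all $j$. The second would then give $dy=0$, contradicting (a).

Suppose now that $\phi(x,\theta)=\phi(x',\theta')$. By (8), $y(x)=y(x')$, so $x=x'$. For two different indices $j$ we then have $e_{m_j}(\theta)=e_{m_j}(\theta')$, and hence $p_{ja}(\theta_a-\theta_a')\in\pi hQ\,\mathbb Z$. Coprimality gives $\theta-\theta'\in\pi hQ\,\mathbb Z^k$, and comparing signs gives $\theta-\theta'\in\Gamma$.

Finally, by (1) and (8), the mean curvature of $\rho$ is a smooth function of its position and tangent plane. Its image is therefore locally a smooth graph, by elliptic regularity. These graphs define a smooth structure on $N$ that is $C^{s_0+2}$-compatible with the original one. Approximating the identity by a smooth diffeomorphism between the two structures makes $\phi$ smooth and preserves the strict inequalities. ∎

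## 6. Discussion

For isotropic Gaussian data, the EL equations allow every closed Riemannian manifold to appear as a factor of a solution, with arbitrarily small distortion. The dimension of that solution does not grow with the complexity of the manifold. These embeddings also obey all conservation laws derived from the EL equations. Stationarity alone is therefore not evidence that a fitted shape reflects structure in the data. For minimal submanifold theory, the result shows that a single dimension already contains arbitrarily complicated topology and geometry.

**Limitations.** We do not know whether the torus can be removed, and we do not claim that $(n+3)^2$ is optimal. The argument bounds neither $D$ nor the size of the torus. The base metric is approximated smoothly, but the full metric is close to a product only in $C^0$. The embeddings are stationary points, and we make no claim that they maximize $J$.

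## Appendix A. Designing the potential

This appendix proves Proposition 3. A map is *free* if its first and second partial derivatives are linearly independent at every point. We use two facts (Nash, 1956; Gromov, 1986, §3.1.7).

- A generic map $N\to\mathbb R^{n(n+5)/2}$ is a free embedding.
- Every metric on $N$ is induced by a smooth map into an arbitrarily small ball of $\mathbb R^{(n+2)(n+3)/2}$.

We view each target as the sum-zero hyperplane in a space of one more dimension.

**The reference metric.** Choose $C$ with $\mathrm{Ric}_{g_*}+Cg_*>0$, a free embedding $y'$, and a small $\tau>0$. Let $y''$ be a map into a small ball that induces the metric $\mathrm{Ric}_{g_*}+Cg_*-\tau^2\sum(dy'_a)^2$. Put

$$y_*=(0,\ \tau y',\ y'',\ 0,\dots,0).$$

The first three blocks use $(n+2)(n+3)\le k$ coordinates. Writing $y=y_*$, we have $Y=0$, $z_1=1$ and

$$\sum_a dy_a^2=\mathrm{Ric}_{g_*}+Cg_*. \tag{9}$$

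Condition (a) is clear. Condition (b) holds for small $\tau$, because $z_1=1$ and $(1-e^{-2\tau y'})/2\tau\to y'$ in $C^2$. For (c), put $v_a=y_a-y_a(x_0)$ and take

$$\ell\cdot z=\sum_a\frac{z_a}{z_a(x_0)}-kz_1=\sum_a\big(e^{-2v_a}-1+2v_a\big).$$

**The potential.** For now let $\Phi$ be any smooth function of $y$. The horizontal Ricci tensor of a warped metric is $\mathrm{Ric}_g-\nabla^2Y-\sum dy_a^2$. Its Ricci curvature in the $a$-th vertical direction is $Ly_a$. With $\psi=\frac12(R_G+\Phi)$, the EL equations of $\mathcal I=\int(R_G+\Phi)\,d\nu$ are therefore

$$\mathrm{Ric}_g-\nabla^2Y-\sum_ady_a^2=\psi g,\qquad \partial_a\Phi=2Ly_a-2\psi. \tag{10}$$

At $G_*$ we have $R_G=-nC$. So (10) holds provided that, along $y(N)$,

$$\Phi=(n-2)C,\qquad \nabla\Phi=2Ly+2C(1,\dots,1).$$

Such a function exists if the prescribed gradient is normal to the embedded submanifold $y(N)$. It is normal, since $dY=0$ and, by (9) and the Bianchi identity,

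$$-\sum_a(Ly_a)\,dy_a=\mathrm{div}\,\mathrm{Ric}_{g_*}-\tfrac12dR_{g_*}=0 .$$

Since $BG_*=0$, the metric $G_*$ is critical for (4).

**Nondegeneracy.** Write $\kappa_\perp$ for the restriction of $\kappa$ to the hyperplane $\eta^\perp\subset\mathbb R^d$. The Hessian of (4) has symbol

$$\tfrac d{12}|\eta|^2\big(|\kappa_\perp|^2-(\mathrm{tr}\,\kappa_\perp)^2\big)+|\kappa\eta|^2,$$

so it is elliptic. Testing against Lie derivatives shows that its kernel is $\ker\mathcal I''\cap\ker B$.

Suppose that a kernel element has $\dot y$ everywhere tangent to $y(N)$. Subtract a Lie derivative to make $\dot y=0$. The result still lies in $\ker\mathcal I''$. Linearize the second equation of (10), and subtract the equation with $a=1$. This gives $\dot Ly_a=0$ for all $a$.

The second-order part of $\dot L$ is $-\langle\kappa_N,\nabla^2\rangle$, and $\dot L$ has no term of order zero. Since $y$ is free, $\kappa_N=0$. The original element was therefore a divergence-free Lie derivative, and so it is zero.

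Now add $\sigma\,\mathrm{dist}(\cdot,y(N))^2$ to $\Phi$ near $y(N)$. This keeps $G_*$ critical and changes the Hessian by a nonzero multiple of $\sigma\int|\dot y^\perp|^2d\nu$. We have just shown that this form is definite on the kernel. So the Hessian is invertible for small $\sigma\neq0$.

Finally, approximate $\Phi$ in $C^{s+3}$ near $y(N)$ by a polynomial in the $e^{2y_a}$. The implicit function theorem gives a nearby critical point $G_0$ with invertible Hessian, and $G_0$ is smooth by elliptic regularity. ∎

## Appendix B. The counting functional has a nondegenerate critical point

This appendix proves Proposition 4. Note that $d=n^2+7n+9$ is odd.

We use the semiclassical functional calculus in the following form (Dimassi and Sjöstrand, 1999, Ch. 8; Bouclet, 2011; Zworski, 2012, Ch. 14). Let $A$ be a self-adjoint semiclassical differential operator of order two on a closed manifold, with positive definite scalar leading part.

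- If $f$ is a symbol of order $-1$, then $f(A)$ is semiclassical pseudodifferential of order $-2$. If $f\in C_c^\infty$, it has order $-\infty$.
- Its kernel is $O(h^\infty)$ off the diagonal.
- Its symbol has an expansion in $h$ with leading term $f(a)$, where $a$ is the principal symbol of $A$. Each later term is a finite sum of derivatives $f^{(i)}(a)$ times polynomials in the jets of the symbol of $A$.
- Each remainder is controlled by finitely many seminorms of $f$ and of the coefficients.

### B.1 The functional and its expansion

Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$. Choose a polynomial $\beta$ in $m_1^2,\dots,m_k^2$ such that

$$\frac2{\omega_d}\int_{|\xi|^2+|\zeta|^2\le1}\beta(e^{y_1}\zeta_1,\dots,e^{y_k}\zeta_k)\,d\xi\,d\zeta=\frac d6\,\Phi,\qquad(\xi,\zeta)\in\mathbb R^n\times\mathbb R^k .$$

This is possible because the integral multiplies each monomial by a positive constant.

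Next choose an even function $b_0\in C_c^\infty(\mathbb R)$ with $b_0\ge-1$ and $b_0=-1$ near $0$. Require its moments to vanish up to a large order, depending only on $d$ and $\deg\beta$. To construct it, take a very narrow negative bump and cancel its small moments with a small function supported in $1<|t|<2$.

Put $b(t)=1+b_0(t/\delta)$, where $\delta>0$ is small and independent of $h$. Define

$$\mathcal N_h(G)=\frac{2(2\pi h)^n}{\omega_d}\int_{\mathbb R^k}b(m_1)\big(1+h^2\beta(m)\big)\;\#\Big\{\text{eigenvalues of }h^2L+\sum_am_a^2z_a\text{ that are}\le1\Big\}\,dm .$$

Write $m'=(m_2,\dots,m_k)$ and $\mu'=(m_2^2,\dots,m_k^2)$. By the min-max principle, the count equals the number of eigenvalues of $A_{\mu'}$ that are at most $-m_1^2$. Hence

$$\mathcal S_h:=2V-\mathcal N_h=2V+h^n\int\mathrm{Tr}\,F_{m'}(A_{\mu'})\,dm',\tag{11}$$

where

$$F_{m'}(\alpha)=-\frac{2(2\pi)^n}{\omega_d}\int_{m_1^2\le-\alpha}b(m_1)\big(1+h^2\beta(m)\big)\,dm_1 .$$

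Because $b$ vanishes near $0$, the function $F_{m'}$ is smooth and vanishes near $[0,\infty)$. Only $m'$ in a fixed ball contribute, and the spectra are uniformly bounded below. For small $h$, $F_{m'}$ is nondecreasing on a half-line containing these spectra. We cut it off further to the left.

> **Lemma 6.** The functional $\mathcal S_h$ and its gradient have expansions in powers of $h^2$, uniformly on $C^\infty$-bounded sets of metrics near $G_0$, and
> $$\mathcal S_h=-\frac d6h^2\int(R_G+\Phi)\,d\nu+O(h^4).$$

*Proof.* By (2), (11) and the functional calculus, both have expansions in $h$ with local coefficients. Integrating along segments shows that the coefficients of the gradient are the gradients of the coefficients of $\mathcal S_h$. The same statements hold uniformly if the threshold $1$ is replaced by a nearby value $E$.

To identify the coefficients, integrate against a test function $\chi(E)$ supported near $1$. This replaces the count by $\mathrm{Tr}\,X(h^2L+\sum m_a^2z_a)$, where $X(\lambda)=\int_\lambda^\infty\chi$. The coefficients of this trace are integrals of terms $X^{(i)}(|\xi|^2+\sum m_a^2z_a)$ times polynomials in $(\xi,m)$. The odd-order terms are odd in $\xi$ and drop out.

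Integrate over the $d-1$ variables $(\xi,m')$. Up to polynomial factors in $m_1$, the result is a sum of terms

$$\int_0^\infty X^{(i)}(t+z_1m_1^2)\,t^j\,dt,$$

where $j$ is a nonnegative integer because $d-1$ is even. Since $X$ is constant near $0$, these terms are polynomials in $m_1$ on the support of $b-1$. The moment conditions therefore let us replace $b$ by $1$ through order $h^2$.

With $b=1$ and $\beta=0$, we obtain the local spectral coefficients of $\Delta_G$. The heat expansion $(4\pi t)^{-d/2}(1+tR_G/6+\cdots)$ shows that they give $2V+\frac d6h^2\int R_G\,d\nu$. By the choice of $\beta$, its contribution is $\frac d6h^2\int\Phi\,d\nu$. ∎

Let $\mathcal F_h$ be the gradient of $\mathcal S_h+\mathcal G_h$. Then $\mathcal F_h\sim\sum_{j\ge1}h^{2j}E_j$, where $E_1$ is the gradient of (4). Since $E_1(G_0)=0$ and $E_1'(G_0)=\mathcal E$ is invertible, we can solve $\mathcal F_h=0$ order by order. Borel summation gives smooth metrics with

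$$G_h=G_0+O(h^2),\qquad \mathcal F_h(G_h)=O(h^\infty)\quad\text{in }C^\infty. \tag{12}$$

### B.2 Polynomial bounds

For $c\in C_c^\infty(\mathbb R)$, let $K^c(x,x')=\sum_ic(\alpha_i)u_i(x)u_i(x')$, summed over an orthonormal eigenbasis of $A_{\mu'}$. By (2), the gradient of $\mathrm{Tr}\,F(A_{\mu'})$ is built algebraically from $G$ and the diagonal values of $K^c$ and $h^2d_xd_{x'}K^c$, for $c=F'$ and $c=\alpha F'$.

> **Lemma 7.** On an $H^s$-neighborhood of $G_0$ that is independent of $h$, these diagonal values are smooth $H^s$-valued functions of $(G,\mu')$. Each derivative is $O(h^{-C})$ for some $C$.

*Proof.* Using a fixed density, write $A_{\mu'}=\mathsf M^{-1}\mathsf A$, with $\mathsf A$ symmetric and in divergence form and $\mathsf M$ a multiplication operator. Multiplication by $H^s$ functions is bounded on $H^j$ for $|j|\le s$. So elliptic estimates $H^{j-1}\to H^{j+1}$ for $|j|\le s$ hold uniformly near $G_0$, by perturbation.

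Combine these estimates with the $L^2$ resolvent bound and duality. For bounded nonreal $\lambda$, this gives

$$\|(\mathsf A-\lambda\mathsf M)^{-1}\|_{H^{j-1}\to H^{j+1}}\le C(h\,|\mathrm{Im}\,\lambda|)^{-C}.$$

Write $c(\alpha)=(\alpha+C_0)^{-s}c_1(\alpha)$ with $C_0$ large, and apply the Helffer–Sjöstrand formula to $c_1$. It follows that $K^c:H^{-s-1}\to H^{s+1}$ depends smoothly on $(G,\mu')$, with polynomial bounds.

The rank of $K^c$ is $O(h^{-n})$. Its derivatives of order $j$ are limits of finite differences, so their ranks are at most $2^j$ times as large. Smoothness and the bounds therefore also hold in trace norm. Finally, $(u,v)\mapsto uv$ and $(u,v)\mapsto du\otimes dv$ are bounded from $H^{s+1}\times H^{s+1}$ to $H^s$. ∎

### B.3 The Hessian is elliptic away from zero frequency

Let $\mathcal H_h=\mathcal F_h'(G_h)$.

> **Lemma 8.** The operator $\mathcal H_h$ is semiclassical pseudodifferential, with a symbol expansion in $S^0$. If $\delta$ is small, its principal symbol is uniformly invertible on $|\eta|\ge\eta_0$ for every $\eta_0>0$.

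*Proof.* **Structure.** Write $c^{[1]}(\alpha,\alpha')$ for the divided difference of $c$. Differentiating the resolvent gives

$$\dot K^c(x,x')=\sum_{i,j}\Big[c^{[1]}(\alpha_i,\alpha_j)\langle\dot{\mathsf A}u_i,u_j\rangle-(\alpha c)^{[1]}(\alpha_i,\alpha_j)\langle\dot{\mathsf M}u_i,u_j\rangle\Big]u_i(x)u_j(x').$$

If $\chi\in C_c^\infty$ equals $1$ on the support of $c$, then

$$c^{[1]}=\chi(\alpha)c^{[1]}+(1-\chi(\alpha))\chi(\alpha')c^{[1]}.$$

Each term is compactly supported in one variable and is a symbol of order $-1$ in the other. A Fourier series in the compact variable writes it as a rapidly convergent sum of products. The same applies to $(\alpha c)^{[1]}$.

Apart from multiplication operators, the Hessian of (11) is thus a superposition of operators with kernels $h^nK_1(x,x')K_2(x,x')$. Here $K_1$ is a pseudodifferential kernel of order $-\infty$. The kernel $K_2$ has order at most $0$, since it has order $-2$ before at most one semiclassical derivative is applied on each side.

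If their local symbols are $a_1$ and $a_2$, the product has symbol $(2\pi)^{-n}a_1*a_2$, with convolution in frequency. This lies in $S^0$ and inherits the expansions. In particular, the principal symbol is found by freezing coefficients.

**The principal symbol.** Let $Q$ be the principal symbol of the Hessian of $\mathcal S_h$. The gradient of $\mathcal S_h$ is $O(h^2)$, which has two consequences. First, $Q$ does not depend on how metrics are parametrized. Second, differentiating diffeomorphism invariance shows that $Q$ annihilates the symbols of Lie derivatives.

So $Q$ depends only on $\kappa_\perp$. We may compute it in an orthonormal frame along $G^{-1}=\exp(\sigma\kappa)$ with $\mathrm{tr}\,\kappa=0$, a path that fixes $\nu$.

Smear the threshold as in Lemma 6, and write the divided difference as an integral of a derivative. Removing the smearing gives

$$Q=|\kappa|^2+\int_0^1\!\!\int_{\mathbb R^d}b(e^{y_1}\zeta_1)\,c'(|\zeta|^2+t)\,\big|\kappa\big(\zeta+(1-\tau)\eta,\ \zeta-\tau\eta\big)\big|^2d\zeta\,d\tau. \tag{13}$$

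Here $t=\tau(1-\tau)|\eta|^2$, the distribution $c$ is $2/\omega_d$ times the Dirac mass at $1$, and $\zeta_1$ is the component along $\theta_1$. The term $|\kappa|^2$ comes from the second derivative of the exponential.

First take $b=1$. Put

$$f(t)=\int c(|\zeta|^2+t)\,\zeta_1^2\,d\zeta=(1-t)_+^{d/2}.$$

Integration by parts gives the moments of $c'(|\zeta|^2+t)$ of orders $0$, $2$ and $4$:

$$-2f'',\qquad f'\delta_{ij},\qquad-\tfrac12f\,(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).$$

Let $\hat\eta=\eta/|\eta|$. The expression squared in (13) is $\kappa(\zeta,\zeta)+(1-2\tau)\kappa(\zeta,\eta)-t\,\kappa(\hat\eta,\hat\eta)$. Hence

$$Q=|\kappa|^2+\int_0^1\Big[-f|\kappa|^2+(1-2\tau)^2f'|\kappa\eta|^2-2t^2f''\,|\kappa(\hat\eta,\hat\eta)|^2\Big]d\tau .$$

Set $P=1-\int_0^1f\,d\tau$. Integrating the derivative of $(1-2\tau)f(t)$ shows that $\int_0^1(1-2\tau)^2|\eta|^2f'\,d\tau=-2P$. Also $\kappa(\hat\eta,\hat\eta)=-\mathrm{tr}\,\kappa_\perp$. Therefore

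$$\boxed{\,Q=P\,|\kappa_\perp|^2-\Big(P+2\int_0^1t^2f''\,d\tau\Big)|\mathrm{tr}\,\kappa_\perp|^2\,}$$

Since $f''\ge0$, every eigenvalue of this form in $\kappa_\perp$ has modulus at least $P$. Moreover, $P$ is at least a positive constant times $\min(1,|\eta|^2)$.

**The effect of the cutoff.** In (13), integrate first over all components of $\zeta$ except $\zeta_1$. The result is a sum of polynomials times $(1-t-\zeta_1^2)_+^j$, with integers $j\ge(d-5)/2$.

For $|\eta|\le1$, these are polynomials in $\zeta_1$ wherever $b\neq1$. The moment conditions then show that $Q$ is unchanged.

For $|\eta|\ge1$, the integrand is $O(|\eta|^2)$, and it vanishes outside a set of $\tau$ of measure $O(|\eta|^{-2})$. So $Q$ changes by $O(\|b-1\|_{L^1})=O(\delta)$, uniformly in $\eta$. For small $\delta$ it stays uniformly nondegenerate in $\kappa_\perp$.

Finally, $\mathcal G_h$ contributes $|B(\eta)\kappa|^2/(1+|\eta|^2)$. The symbol $B(\eta)$ is an isomorphism on the symbols of Lie derivatives, so the total form is invertible. ∎

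### B.4 From the formal solution to an exact one

**Low frequencies.** Expand the symbol of $\mathcal H_h$ by Taylor's formula at $h=0$, $\eta=0$. By the Calderón–Vaillancourt theorem,

$$\mathcal H_h=D_0+hD_1+h^2D_2+O(h^3)_{H^3\to L^2},$$

where the $D_j$ are differential operators.

To identify them, fix a smooth $v$ and take the difference quotient of $\mathcal F_h$ between $G_h$ and $G_h+h^Kv$, with $K$ large. Lemmas 6 and 7 give $\mathcal H_hv=h^2\mathcal Ev+O(h^3)$. Thus $D_0=D_1=0$ and $D_2=\mathcal E$.

Let $\Pi=\chi(h^2\Delta_*)$, where $\chi=1$ near $0$ and $\chi$ is supported in $(-\eta_1^2,\eta_1^2)$. For $h\le\eta_1$ we have $h\|\Pi v\|_{H^3}\le C\eta_1\|\Pi v\|_{H^2}$. Since $\mathcal E$ is invertible, a small fixed $\eta_1$ gives

$$h^2\|\Pi v\|_{H^2}\le C\|\mathcal H_h\Pi v\|_{L^2}.$$

**High frequencies.** By Lemma 8 and the elliptic parametrix,

$$\|(1-\Pi)v\|_{L^2}\le C\|\mathcal H_hv\|_{L^2}+O(h^\infty)\|v\|_{L^2}.$$

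The operator $\mathcal H_h$ is uniformly bounded on $L^2$. The two estimates therefore combine to give $\|v\|_{L^2}\le Ch^{-2}\|\mathcal H_hv\|_{L^2}$. Since $\mathcal H_h$ is self-adjoint, it is invertible. The same parametrix then gives

$$\|\mathcal H_h^{-1}\|_{H^s\to H^s}=O(h^{-C}).$$

**Conclusion.** The error in (12) is $O(h^\infty)$, while the inverse Hessian and the second derivative of $\mathcal F_h$ are polynomially bounded. For small $h$, the contraction mapping theorem gives a nondegenerate zero of $\mathcal F_h$ within $O(h^\infty)$ of $G_h$ in $H^s$. Taking $G_0\in\mathcal U$, this zero lies in $\mathcal U$.

Now fix $h$. Replace the integral in (11) by a fine Riemann sum whose nodes have nonzero coordinates. By Lemma 7, the gradients converge in $C^1$ as maps into $H^s$. So the nondegenerate critical point persists, and the resulting functional has the form (5). ∎

## Appendix C. There are no invisible deformations

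This appendix proves Proposition 5. Here $h$ is fixed.

**Leaving the physical range.** The lowest eigenvalue of $A_{\mu'}$ is simple for every $\mu'\in\mathbb R^{k-1}$. So $T_u(\kappa)$, evaluated on the normalized ground state, is real-analytic in $\mu'$. The ground state is physical when the entries of $\mu'$ are small and positive, as a constant test function shows. By analytic continuation, $T_u(\kappa)=0$ for all ground states, physical or not.

**Concentrating at a point.** Fix $x_0$, and let $\ell$ be as in (c). Such $\ell$ form a nonempty open subset of the annihilator of $\mathrm{span}(z,\partial_iz)$ at $x_0$. By (b), the matrices $\Omega=\frac12\nabla^2(\ell\cdot z)(x_0)$ fill an open set.

Take $\mu'=\lambda^2(\ell_2,\dots,\ell_k)$ and let $\lambda\to\infty$. Up to an additive constant, $A_{\mu'}$ equals $z_1^{-1}(h^2L+\lambda^2\,\ell\cdot z-1)$, which has a single nondegenerate well. By harmonic approximation (Simon, 1983), its ground state converges at scale $\lambda^{-1/2}$, in energy norm, to a Gaussian. With the normalization $\int u^2d\nu=1$, this gives

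$$\mu=\lambda^2\ell+O(\lambda),\qquad u^2\nu\rightharpoonup\delta_{x_0},\qquad\lambda^{-1}(du\otimes du)\,\nu\rightharpoonup\frac{\Omega^{1/2}}{2h}\,\delta_{x_0}.$$

We insert these limits into (2), written as

$$0=\int\Big[h^2\kappa_N(du,du)+\big(\mu\cdot\dot z-\tfrac12h^2L\varsigma\big)u^2\Big]d\nu .$$

**Order $\lambda^2$.** We find $\ell\cdot\dot z(x_0)=0$ for every admissible $\ell$ and every $x_0$. Hence $\dot z=\varphi z+dz(X)$ for some function $\varphi$ and vector field $X$. After subtracting the Lie derivative along $X$, we may assume that

$$\kappa=\varphi G^{-1}+(\kappa',0).$$

**Order $\lambda$.** By (3), the conformal part contributes a bounded amount. Dividing by $\lambda$ gives $\langle\kappa'(x_0),\Omega^{1/2}\rangle=0$ for an open set of $\Omega$. Hence $\kappa'=0$.

**Order $1$.** Now (3) and $u^2\nu\rightharpoonup\delta_{x_0}$ give

$$\Big(1+\tfrac{d-2}4h^2L\Big)\varphi=0$$

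at every point. Since $L\ge0$, it follows that $\varphi=0$. The original $\kappa$ was therefore a Lie derivative. ∎
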